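# Semi-Streaming Minimum Cuts in Hypergraphs of Any Rank: An Exact Algorithm and a Pass Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi and Dudeja [SOSA'21] showed that two passes and $O(n\log n)$ bits suffice to find an exact minimum cut of a simple graph. We study the same problem for hypergraphs with hyperedges of arbitrary size and integer weights of polynomial total.

We give a randomized algorithm for insertion-only streams that finds an exact minimum cut in $\widetilde O(n)$ bits and $O(\log n/\log\log n)$ passes. This memory holds only polylogarithmically many arbitrary hyperedges. The running time is quasi-polynomial. We also prove that every semi-streaming algorithm needs $\Omega(\log\log n)$ passes, even on simple unweighted hypergraphs. More generally, for total weight $n^c$ with any fixed $c\ge3$, the $p$-pass space complexity is $n^{1+\Theta(1/p)}$ for all $p\le\frac12\log\log n$.

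## 1 Introduction

Let $H=(V,E,w)$ be a hypergraph on $n$ vertices with positive integer weights of total at most $W$. A *cut* is a nonempty set $S\subsetneq V$, identified with its complement $\bar S$. Its value $f(S)$ is the weight of the set $\delta(S)$ of hyperedges that meet both sides. We seek a cut of minimum value $\lambda$ when the hyperedges arrive one at a time in an arbitrary order. We write $L:=\log(nW)$ and let $\widetilde O(\cdot)$ hide $\mathrm{poly}(L)$ factors. An algorithm is *semi-streaming* [10] if it uses $\widetilde O(n)$ bits.

For graphs, one pass requires $\Omega(n^2)$ bits [24], while two semi-streaming passes suffice if the graph is simple [1, 23]. Assadi and Dudeja [2] used the random contractions of [14] to reach $O(n\log n)$ bits, which Zhang [25] proved optimal. For weighted graphs, Mukhopadhyay and Nanongkai [21] gave an $O(\log n)$-pass semi-streaming algorithm. Kenneth-Mordoch and Krauthgamer [18] obtained $p+2$ passes with $\widetilde O(pn^{1+1/p})$ bits.

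Much less is known for hypergraphs. Streaming cut sparsifiers [8, 15, 19, 20] give a $(1+\varepsilon)$-approximation in $\widetilde O(nr/\varepsilon^2)$ bits, where the *rank* $r$ is the size of the largest hyperedge. Connectivity certificates [7, 15] are exact, but their size grows with $n\lambda$. For unbounded rank, we know of no earlier exact semi-streaming algorithm with polylogarithmically many passes, and of no lower bound excluding two passes.

**Our Results.** Our first result is an exact algorithm with no dependence on the rank.

**Theorem 1.** *For every integer $q\ge2$, there is a randomized streaming algorithm that, with probability at least $1-1/n$, outputs an exact minimum cut of a hypergraph and its value. It uses $\widetilde O(nq)$ bits and $O(1+\log(nW)/\log q)$ passes. In particular, for $W=\mathrm{poly}(n)$ there is a semi-streaming algorithm with $O(\log n/\log\log n)$ passes.*

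The space bound includes all working memory. The running time is $\mathrm{poly}(q)\cdot2^{\mathrm{poly}(L)}$, and we do not claim polynomial time.

Our second result shows that a trade-off of this form is necessary.

**Theorem 2.** *Let $1\le p\le\frac12\log\log n$ and $n^3\le W\le n^{\log n}$. Any $p$-pass algorithm that outputs the minimum cut value of every $n$-vertex hypergraph of total weight at most $W$ with probability at least $2/3$ needs $n\cdot(W/n)^{(1-o(1))/(2p+2)}$ bits.*

Take $W=n^c$ for a fixed $c\ge3$. Throughout the stated range of $p$, the two theorems give space complexity $n^{1+\Theta(1/p)}$. (For $p$ below a constant, the upper bound follows by storing the input.) In particular, semi-streaming algorithms need $\Omega(\log\log n)$ passes. Remark 3.6 extends this to simple unweighted hypergraphs, so the constant-pass theorem of [2] has no hypergraph analogue.

Our algorithm starts from the branching contractions of Fox, Panigrahi, and Zhang [11], which build on [6, 17]. We change the probabilities so that the *whole recursion tree* fits in $\widetilde O(n)$ bits. Such a tree is too small to preserve a given minimum cut in general. We show that the deficit arises only at nodes where the cut has noticeable weight in hyperedges of size $O(\log n)$, and at those nodes we recover the cut directly. Treating large and small hyperedges separately is an idea also used in [5, 13].

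Recovery rests on a structure theorem for cuts within a small *additive* error of the minimum. It is an approximate counterpart of Cunningham's decomposition [9], and is related to Benczúr's representation for graphs [4]. Its last step uses Monge matrices, as in [12, 18, 21].

**Perspective: The Price of Contracting First.** Assadi and Dudeja proposed a general strategy: shrink the input while preserving one optimum, then recover what remains. Our results show that this strategy reaches all hypergraphs, but cannot do so in a fixed number of passes. A contraction can make many hyperedges cross *every* remaining cut, and those hyperedges can conceal the few that determine the next contraction. Our lower bound repeats this effect. The exact semi-streaming pass complexity, between $\log\log n$ and $\log n/\log\log n$, remains open.

## 2 A Semi-Streaming Algorithm for Hypergraph Minimum Cut

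This section proves Theorem 1. We assume that $n$ exceeds a suitable constant, since otherwise one counter per cut suffices.

A *contraction* $J$ of $H$ is given by a partition of $V$ into $n_J\ge2$ parts, which are the vertices of $J$. Put $N=N(J):=n_J-1$. When $J$ is understood, $|e|$ is the number of its vertices that $e$ meets.

Call $e$ *active* if $2\le|e|\le n_J-1$. Inactive hyperedges cross all cuts of $J$ or none. Define the *length* of $e$ and two totals:
$$\|e\|:=\min(|e|-1,\ n_J-|e|),\qquad \omega(J):=\sum_{e\text{ active}}w_e,\qquad D(J):=\sum_e w_e\|e\|.$$
Lengths never increase under further contraction. An active hyperedge is *huge* if $|e|>n_J/2$, and *ordinary* otherwise. We store an ordinary hyperedge by listing the vertices it meets, and a huge one by listing those it misses. Either list has at most $2\|e\|$ entries.

For active $e$, define
$$\mu_e:=\frac{w_e|e|}{|e|-1},\qquad \beta_e:=\frac{|e|-1}{N},\qquad \Lambda(J):=\sum_{e\text{ active}}\mu_e(1-\beta_e).$$
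Contracting $e$ gives $J/e$, with $N(J/e)=(1-\beta_e)N$.

**The contraction tree.** Each node is a contraction and is initially *open*. A node without active hyperedges is a *leaf* and stays open. Any other open node $J$ *draws* an active hyperedge $e$ with probability proportional to $\mu_e$ and receives a new child $J/e$. With probability $\beta_e$, the node stays open and will draw again. Otherwise it closes. The tree is complete when all open nodes are leaves.

One trial of the algorithm is as follows. The procedure Recover is described later.

> **Algorithm 1.** One trial of the minimum cut algorithm.
>
> - **Contract:** Generate the contraction tree rooted at $H$.
> - **Mark:** In one pass, compute $\omega(J)$ and $\widehat\Lambda(J):=\sum_{e\text{ active}}w_e(1-\beta_e)$ for every internal node $J$. For every power of two $\sigma\in[1/n,\,2\omega(J)]$, mark $(J,\sigma)$ independently with probability $\min(1,\sigma/\widehat\Lambda(J))$.
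> - **Recover:** Run Recover$(J,\sigma)$ for all marked pairs in parallel. Also evaluate one cut of each leaf. Return the best cut evaluated.

Note that $\Lambda/2\le\widehat\Lambda\le\Lambda$. We first bound the size of the tree.

**Claim 2.1.** *Consider a contraction tree whose root has $N+1$ vertices.*

1. *The expected total length of all draws is at most $2N\ln N$. So is the expectation of $\sum_J D(J)/\Lambda(J)$, summed over internal nodes.*
2. *Make a bounded number of draws, choosing their order and the stopping time adaptively. Let $Z$ be the sum of $N(J)$ over the nodes then open. We have $\mathbb E Z=N$ and $\mathbb E Z^2\le N^2(1+2\ln N)$.*

*Proof.* Condition on drawing $e$ at a node with $N(J)=N'$. We have $\|e\|/2\le N'\beta_e(1-\beta_e)\le\|e\|$. The nonnegative potential $\sum_{J\text{ open}}N(J)\ln N(J)$ changes in expectation by
$$N'(1-\beta_e)\ln(1-\beta_e)\le-\|e\|/2.$$
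This bounds the total length. A node $J$ draws $e$ an expected $\mu_e/\Lambda(J)$ times, so its draws have expected total length at least $D(J)/\Lambda(J)$. Part 1 follows.

The same draw changes $Z$ by $N'(1-\beta_e)$ with probability $\beta_e$, and by $-N'\beta_e$ otherwise. This change has mean zero and variance $N'^2\beta_e(1-\beta_e)\le N\|e\|$. Summing the variances and applying part 1 proves part 2. ∎

We store the tree by parent pointers and drawn hyperedges. Any node's partition can be rebuilt from the root in a shared workspace of $\widetilde O(n)$ bits. When a hyperedge arrives, we process the nodes one at a time in that workspace.

For the analysis, fix a minimum cut $R$ of $H$ and let $K:=\lceil2\ln n\rceil$. Call $J$ *good* if $R$ is a union of its vertices. For good $J$, define
$$P(J):=\frac1N\sum_{e\notin\delta(R),\ e\text{ active}}w_e|e|,\qquad \lambda_K(J):=\sum_{e\in\delta(R),\ |e|\le K}w_e.$$
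A good internal node is *fragile* if $\lambda_K(J)>P(J)/K$. The analysis consists of three lemmas.

**Lemma 2.2.** *The contraction tree of a root with $n_0$ vertices can be generated in $O(1+L/\log q)$ passes and expected space $\widetilde O(qn_0)$, apart from the shared workspace. All draws have the correct distribution, and the tree is left incomplete with probability at most $n^{-2}$.*

**Lemma 2.3.** *For any marked pair, Recover$(J,\sigma)$ uses $O(1+L/\log q)$ passes and expected space $\widetilde O(qD(J)/\sigma)$, apart from the shared workspace. If $J$ is fragile and $P(J)\le\sigma<2P(J)$, it evaluates a minimum cut with probability at least $1/2$.*

**Lemma 2.4.** *Suppose that the tree is generated to completion.*

1. *If its root is good and has $n_0$ vertices, it has a good leaf with probability at least $1/(n_0(4+\ln n_0))$.*
2. *Algorithm 1 finds a minimum cut with probability $\Omega(1/\log n)$.*

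The proof of Lemma 2.3 uses only part 1 of Lemma 2.4, which does not involve Recover.

*Proof of Theorem 1.* The pass bound follows from Lemmas 2.2 and 2.3. Each node has $O(L)$ possible marks, so Claim 2.1 bounds the expected space of all recoveries by
$$\mathbb E\sum_J\sum_\sigma\frac{2\sigma}{\Lambda(J)}\cdot\widetilde O\!\left(\frac{qD(J)}{\sigma}\right)=\widetilde O(qn).$$
Abort a trial if its space exceeds the bound on its expected space by a factor $C\log n$, for a large constant $C$. By Markov's inequality and Lemmas 2.2 and 2.4, a trial still succeeds with probability $\Omega(1/\log n)$. Every evaluated cut is a cut of $H$ whose value is counted exactly. We may therefore run $O(\log^2n)$ trials in parallel and return the best answer. ∎

### Building the Tree: Proof of Lemma 2.2

We proceed in stages of two passes, treating all open nodes in parallel. An open node that already has children has the same future as a new node.

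Fix an open node $J$. The first pass computes $\omega=\omega(J)$ and $D=D(J)$. If $D=0$, then $J$ is a leaf. Otherwise put
$$b:=\left\lceil\max\{q^{1/3},(2+6\ln n)^2\}\right\rceil,\qquad T:=\lceil bN\omega/D\rceil.$$
The second pass collects a pool of $b^2T$ independent active hyperedges of $J$, each chosen proportionally to its weight. To do this, pick uniform positions in $[\omega]$ and compare them with the running sum of active weights. The pool has expected total length $b^2TD/\omega\le2b^3N$.

We now grow the tree without reading the stream. Consider $J$ and the descendants it receives in this stage, and let $Z$ be the sum of $N(\cdot)$ over those that are open. Call such an open node $J'$ *live* if $N(J')\ge N/b$.

In one *step*, each live node $J'$ takes a fresh hyperedge $e$ from the pool. If $e$ is active in $J'$, the node accepts it as a draw with probability $|e|/(2|e|-2)$, with sizes measured in $J'$. Thus $e$ is drawn with probability $\mu_e/(2\omega)$, and accepted draws have the correct distribution.

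Choose $\tau$ uniformly from $\{0,\dots,T-1\}$ and perform $\tau$ steps, stopping early if $Z>bN$. At most $b^2$ nodes are live in any step, so the pool suffices. By Claim 2.1, the pools of all nodes in a stage take expected space $\widetilde O(qn_0)$.

To bound the number of stages, consider the integer potential $\Psi:=\sum_{J'\text{ open}}N(J')^2D(J')$. The term $N^2D$ of $J$ is replaced by three kinds of contribution.

- If $Z>bN$ at the end, the new terms sum to at most $NDZ\le DZ^2/b$. By Claim 2.1, this case contributes at most $(1+2\ln n)N^2D/b$ in expectation.
- Otherwise, the open nodes that are not live contribute at most $(N/b)DZ$, whose expectation is $N^2D/b$.
- For the live nodes, imagine running all $T$ steps. Let $Y_t$ be the sum of $D(J')$ over live nodes after $t$ steps, or zero if $Z$ has exceeded $bN$. The next step draws expected total length at least $Y_t/(2\omega)$. Hence $\sum_{t<T}\mathbb EY_t\le4\omega N\ln N$. The live nodes therefore contribute at most $N^2\,\mathbb EY_\tau\le4\ln n\cdot N^2D/b$.

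Each stage thus multiplies $\mathbb E\Psi$ by at most $(2+6\ln n)/b\le b^{-1/2}$. Initially $\Psi\le n^3W$. After $O(1+L/\log q)$ stages we have $\mathbb E\Psi\le n^{-2}$, and $\Psi=0$ means that the tree is complete. ∎

### Preserving the Cut: Proof of Lemma 2.4

Every singleton cut of a good contraction $J$ has value at least $f(R)$. Summing over its vertices gives $\sum_{|e|\ge2}w_e|e|\ge n_Jf(R)$, or equivalently
$$\sum_{e\in\delta(R)}w_e(n_J-|e|)\le N\cdot P(J).\tag{1}$$
Let $J$ be a good internal node, write $P=P(J)$, and let the sums below range over active hyperedges. By (1), $P>0$, and hence $1/n\le P\le\omega(J)$. Observe that $P=\sum_{e\notin\delta(R)}\mu_e\beta_e$, and put $Q:=\sum_{e\in\delta(R)}\mu_e(1-\beta_e)$.

We have $\mu_e\le2w_e$ always, and $\mu_e\le(1+1/K)w_e$ when $|e|>K$. Thus (1) gives
$$Q\le2P\qquad\text{and}\qquad Q\le(1+1/K)P+\lambda_K(J).\tag{2}$$

We prove both parts together. In part 1, let $\theta:=1$, and say a subtree *succeeds* if it has a good leaf. In part 2, let $\theta:=2/K$, and also count a successful recovery at a good node. All cuts of a good leaf have value $\lambda$, so success yields a minimum cut.

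We show by induction on $N$ that the subtree of a good node succeeds with probability at least
$$\varphi(N):=\frac1{N^\theta(4+\ln N)}.$$
This proves both parts, since $N^{2/K}=O(1)$. The claim is clear for leaves.

For an internal node, let $s_e$ be the success probability of $J/e$, which is zero for $e\in\delta(R)$. Let $s$ be the probability that some child of $J$ succeeds. Conditioning on the first draw gives $(1-s)\sum\mu_e=\sum\mu_e(1-s_e)(1-\beta_es)$. Therefore
$$s=\frac{\sum\mu_es_e}{\Lambda+X},\qquad\text{where }X:=\sum\mu_e\beta_es_e.$$

Write $\varphi=\varphi(N)$. Using $(1+\theta\beta_e)(1-\beta_e)^\theta\le1$ and $\ln(1-\beta_e)\le-\beta_e$, we get
$$\frac{1+\theta\beta_e}{\varphi((1-\beta_e)N)}\le N^\theta(4+\ln N-\beta_e)\le\frac1\varphi-\beta_e.$$
By induction, every active $e\notin\delta(R)$ thus satisfies $s_e(1-\beta_e\varphi)\ge\varphi(1+\theta\beta_e)$. Multiplying by $\mu_e$ and summing yields
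$$\sum\mu_es_e\ge\varphi\cdot\big(\Lambda+X+(1+\theta)P-Q\big).\tag{3}$$
If $Q\le(1+\theta)P$, then $s\ge\varphi$. By (2), this settles part 1, and it settles part 2 unless $J$ is fragile.

For fragile $J$, let $x:=\min(1,P/\Lambda)$. Inequalities (2) and (3) give $s\ge\varphi(1-x)$. The power of two $\sigma\in[P,2P)$ is marked with probability at least $x$. By Lemma 2.3, recovery at $J$ succeeds with probability at least $x/2$, independently of the children. The success probability is therefore at least
$$x/2+(1-x/2)(1-x)\varphi\ge\varphi+x(1-3\varphi)/2\ge\varphi,$$
because $\varphi\le1/4$. ∎

### Recovering the Cut: Proof of Lemma 2.3

Set
$$\gamma:=\frac{\sigma}{2K},\qquad\rho:=\frac{\gamma}{40K^2},\qquad\varepsilon:=\frac{\rho}{40}.$$
For correctness we assume that $J$ is fragile and $P(J)\le\sigma<2P(J)$, so that $\lambda_K(J)>\gamma$. The resource bounds will not use this assumption.

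The *atoms* of a family of cuts are the classes of vertices that none of its cuts separates. The *distance* between two cuts is $\mathrm{dist}(S,S'):=w(\delta(S)\triangle\delta(S'))$. Two cuts *cross* if they have four atoms.

**Proof strategy.** We first obtain an implicit list of nearly minimum cuts that contains $R$. If another listed cut is close to $R$, then $R$ belongs to one of a few contractions with at most $K$ vertices. The cuts with no close neighbor can be covered by Monge matrices of small total side length.

#### Part (i): Listing nearly minimum cuts

A *rate-$t$ sample* consists of $\lceil t\omega(J)\rceil$ independent active hyperedges, each chosen proportionally to its weight. For $t\ge2/\sigma$, it has at most $2t\omega(J)$ members and expected total length at most $2tD(J)$. Recover takes two independent samples in one pass.

The first has rate $t_1:=4\ln(100n)/\gamma$. For every set $F$ of at most $\lceil800t_1\sigma\rceil=O(\log^2n)$ members of this sample, contract the ordinary members outside $F$ and the huge members inside $F$. If at most $2K$ vertices remain, put all their cuts in a list $\mathcal L$. We never store $\mathcal L$. Each member has a name of $\mathrm{poly}(L)$ bits, from which it can be rebuilt using the sample.

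**Claim 2.5.** *With probability at least $0.98$, we have $R\in\mathcal L$.*

*Proof.* Let $a(S)$ be the weight of ordinary hyperedges in $\delta(S)$, and let $m(S)$ be the weight of huge hyperedges outside $\delta(S)$. By (1) and the definition of $P$, both $a(R)$ and $m(R)$ are at most $2\sigma$. Let $F$ consist of the sampled hyperedges counted by these two quantities. Its expected size is at most $8t_1\sigma$, so it is an allowed choice with probability at least $0.99$. This choice contracts exactly the sampled hyperedges outside $\delta(R)$.

Reveal the sample one member at a time, contracting those outside $\delta(R)$. Suppose $h>2K$ vertices remain. Applying (1) to the current contraction gives
$$\sum_{e\notin\delta(R)}w_e(|e|-1)\ge\tfrac12\gamma(h-K)\ge\gamma h/4.$$
The next member therefore reduces $h$ by at least $\gamma h/(4\omega(J))$ in expectation. At the end, $\mathbb E[h\cdot\mathbf 1_{h>2K}]\le n\exp(-\gamma t_1/4)=0.01$. ∎

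Let $\nu$ be $2K$ plus the number of vertex entries stored in the first sample. Then $\mathbb E\nu=\widetilde O(D(J)/\sigma)$, and $\mathcal L$ has at most $\nu$ atoms. Indeed, a vertex absent from all stored lists lies in every huge member of the sample and in no ordinary one. If there are more than $2K$ such vertices, any $F$ contributing to $\mathcal L$ must contain a huge member, which merges them all.

The second sample estimates $a(S)$, $m(S)$, and $\mathrm{dist}(S,S')$ for all $S,S'\in\mathcal L$. Each of these is the weight $x$ of a set of active hyperedges. We have $\log|\mathcal L|\le\mathrm{poly}(L)$ and $\sigma/\varepsilon=O(K^3)$. By Chernoff and union bounds, a rate of $\mathrm{poly}(L)/\sigma$ makes all errors at most $(\varepsilon/8)\max(1,x/(16\sigma))$ with probability at least $0.99$. Assume this holds and that $R\in\mathcal L$.

Discard a cut if its estimate of $a$ or $m$ exceeds $3\sigma$. The remaining cuts include $R$ and have $a,m\le4\sigma$. Their pairwise distances are thus at most $16\sigma$, so all their estimates have error at most $\varepsilon/8$.

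Let $\mathcal F$ consist of the remaining cuts whose estimate of $a-m$ is within $\varepsilon/2$ of the smallest. Since $f(S)-a(S)+m(S)$ does not depend on $S$,
$$R\in\mathcal F,\qquad f(S)\le\lambda+\varepsilon\quad\text{for all }S\in\mathcal F.$$
Call $S\in\mathcal F$ *crowded* if another cut of $\mathcal F$ has estimated distance at most $39\varepsilon$ from it, and *isolated* otherwise. A crowded cut has a neighbor within distance $\rho$. An isolated cut is at distance more than $38\varepsilon$ from all other members.

Write $I(X,Y)$ for the set of hyperedges that are contained in $X$ and cross $Y$.

**Claim 2.6.** *If $A,B\in\mathcal F$ cross, each of $I(A,B)$, $I(\bar A,B)$, $I(B,A)$, $I(\bar B,A)$ has weight within $\varepsilon$ of $\mathrm{dist}(A,B)/4$.*

*Proof.* The four sets partition $\delta(A)\triangle\delta(B)$. Moreover,
$$\delta(A\cap B)\subseteq\big(\delta(A)\setminus I(\bar B,A)\big)\cup I(A,B).$$
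Since $f(A\cap B)\ge\lambda$, we obtain $w(I(\bar B,A))\le w(I(A,B))+\varepsilon$. Apply this with either cut complemented and with the roles exchanged. Each of the four weights is then within $\varepsilon$ of two others and within $2\varepsilon$ of the third. It is therefore within $\varepsilon$ of their mean. ∎

#### Part (ii): Crowded cuts

**Claim 2.7.** *If $A$ is crowded and $B\in\mathcal F$ crosses $A$, then $\mathrm{dist}(A,B)\le9\rho$.*

*Proof.* Let $x:=\mathrm{dist}(A,B)/4$, and let $A'$ be another cut within distance $\rho$ of $A$. It splits a side of $A$, say $A$ itself, into nonempty sets $Z_1,Z_2$. The set $U:=\delta(A)\cup\delta(A')$ contains both $\delta(Z_i)$ and has weight at most $\lambda+\varepsilon+\rho$.

If some $Z_i$ is disjoint from $B$, then $\delta(Z_i)\subseteq U\setminus I(B,A)$. Claim 2.6 gives $x\le\rho+2\varepsilon$.

Otherwise both sets $Z_i\cap B$ are cuts, and
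$$\delta(Z_i\cap B)\subseteq\big(U\setminus I(\bar B,A)\big)\cup I(Z_i,B).$$
The two sets $I(Z_i,B)$ are disjoint subsets of $I(A,B)$. Summing over $i$ gives $2\lambda\le2(\lambda+\rho+2\varepsilon-x)+x+\varepsilon$, so $x\le2\rho+5\varepsilon$. In both cases $4x\le9\rho$. ∎

**Claim 2.8.** *The cuts of $J$ within distance $20\rho$ of $R$ have at most $K$ atoms.*

*Proof.* Otherwise, we can greedily choose at most $K$ of these cuts with at least $K+1$ atoms. The hyperedges outside $\delta(R)$ that cross a chosen cut weigh at most $20K\rho$. Every atom has cut value at least $f(R)$. Hence the hyperedges of $\delta(R)$ that miss a given atom also weigh at most $20K\rho$.

A hyperedge of size at most $K$ misses one of any $K+1$ atoms. Thus $\lambda_K(J)\le20K(K+1)\rho\le\gamma$, a contradiction. ∎

Recover greedily chooses a maximal family $\mathcal C$ of pairwise non-crossing crowded cuts. Their sides avoiding a fixed atom form a laminar family, so $|\mathcal C|\le2\nu$.

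For each $C\in\mathcal C$, consider the cuts of $\mathcal F$ at estimated distance at most $10\rho$ from $C$. If they have at most $K$ atoms, contract each atom. Generate $O(K\log K)$ independent contraction trees from this root, without marks, and evaluate one cut of every leaf. By Lemma 2.2, this takes $O(1+L/\log q)$ passes and expected space $\widetilde O(q\nu)$ in total.

Suppose $R$ is crowded. It equals or crosses some $C\in\mathcal C$, so $\mathrm{dist}(R,C)\le9\rho$ by Claim 2.7. The cuts considered for $C$ include $R$ and all lie within $20\rho$ of $R$. By Claim 2.8, they define a good contraction with at most $K$ vertices. Lemmas 2.2 and 2.4(1) then give a minimum cut with probability at least $0.98$.

#### Part (iii): Isolated cuts

Let $B$ be a side of an isolated cut. A *trace on $B$* is a set $A\cap B$, where $A$ is either side of an isolated cut crossing $B$.

**Claim 2.9.** *There is a vertex $z\in B$ such that the traces containing $z$ form a chain under inclusion, and so do the remaining traces.*

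*Proof.* For nonempty $X\subseteq B$, let $\mathrm{miss}(X)$ be the weight of hyperedges in $\delta(B)$ disjoint from $X$. Let $\mathrm{in}(X):=w(I(B,X))$. Since $f(X)=f(B)-\mathrm{miss}(X)+\mathrm{in}(X)$,
$$\mathrm{miss}(X)\le\mathrm{in}(X)+\varepsilon.\tag{4}$$
For a trace $X_i=A_i\cap B$, put $x_i:=\mathrm{dist}(A_i,B)/4$. Isolation gives $x_i>9\varepsilon$.

*No three traces are pairwise disjoint.* Suppose $X_1,X_2,X_3$ are, with $x_1$ smallest. The sets $I(A_2,B)$ and $I(A_3,B)$ are disjoint, and their hyperedges miss $X_1$. Claim 2.6 and (4) give $x_2+x_3-2\varepsilon\le x_1+2\varepsilon$. Hence $x_1\le4\varepsilon$, a contradiction.

*No two traces split $B$ into four nonempty parts.* Suppose $X_1,X_2$ do. The set $G_i:=\delta(B)\setminus\delta(A_i)$ weighs at least $2x_i-2\varepsilon$. A hyperedge in one of $G_1,G_2$ misses at least two parts, and a hyperedge in both misses three. Thus the four values of $\mathrm{miss}$ sum to at least
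$$\tfrac32\big(w(G_1)+w(G_2)\big)\ge3(x_1+x_2)-6\varepsilon.$$
A hyperedge inside $B$ meets two parts if it crosses exactly one $A_i$, and at most four if it crosses both. So the four values of $\mathrm{in}$ sum to at most $2(x_1+x_2)+4\varepsilon$. Summing (4) gives $x_1+x_2\le14\varepsilon$, again a contradiction.

If there are no traces, the claim is trivial. Otherwise take an inclusion-minimal trace $X_0$ and a vertex $z\in X_0$. Traces are closed under complementation in $B$. The second property and minimality therefore imply that every trace containing $z$ contains $X_0$.

If two such traces $X,Y$ were incomparable, the second property would force $X\cup Y=B$. Then $X_0$, $B\setminus X$, and $B\setminus Y$ would be pairwise disjoint traces, which is impossible. So these traces form a chain, and the others are their complements. ∎

A *grid* is a family $\{X_i\cup Y_j\}_{i,j}$, where $(X_i)$ is a chain of traces on $B$ and $(Y_j)$ is a chain of traces on $\bar B$. Its *side length* is the sum of the two chain lengths. By Claim 2.9, any collection of isolated cuts crossing $B$ is covered by four grids that use only traces of that collection.

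**Claim 2.10.** *All isolated cuts can be covered by individual cuts and grids of total side length $\widetilde O(\nu)$, counting one for each individual cut.*

*Proof.* Represent each cut by the side avoiding a fixed atom of $\mathcal L$, and measure set sizes in atoms. For each power of two $\ell$, we cover the cuts with size in $[\ell,2\ell)$.

Scan them in decreasing order of size and greedily choose disjoint members $B_1,B_2,\dots$. There are at most $\nu/\ell$ of these. Any member $A$ meets some $B_i$ with $|B_i|\ge|A|$, so it crosses $B_i$ or is contained in it. Those crossing $B_i$ are covered by four grids of side length $O(\ell)$.

Any two members contained in $B_i$ intersect, so they are nested or cross. We cover them recursively. A subproblem is a family of members $A$ with $X\subseteq A\subseteq Y$, starting from $X=\emptyset$ and $Y=B_i$. Choose a member $C$ of median size and cover it individually. The members crossing $C$ need four grids of side length $O(|Y\setminus X|)$. Recurse on the strict subsets of $C$ with bounds $(X,C)$, and on its strict supersets with bounds $(C,Y)$.

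The recursion has depth at most $1+\log|\mathcal L|$. At each depth, the quantities $|Y\setminus X|$ sum to at most $2\ell$. Summing over depths, $i$, and $\ell$ proves the claim. ∎

Recover constructs this cover by enumerating names in the shared workspace. Each trace is stored as a pair of names. If the conclusion of Claim 2.9 fails for some $B$, it skips that set's grids. This can happen only when our assumptions fail, and it keeps the resource bounds valid in all cases.

It remains to minimize over each grid. By submodularity of $f$, the matrix $M_{ij}:=f(X_i\cup Y_j)$ satisfies
$$M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}\qquad(i<i',\ j<j').$$
The positions of its leftmost row minima are therefore nondecreasing. In one pass, evaluate $q$ evenly spaced rows, using a counter per entry. Recurse in parallel on the intervening row blocks, restricting each to the columns between the neighboring minima.

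These column intervals overlap only at endpoints. Each pass thus uses at most $q$ times the side length in counters, and $O(1+\log n/\log q)$ passes suffice. If $R$ is isolated, this finds a cut of value $\lambda$.

Recover uses expected space $\widetilde O(qD(J)/\sigma)$ overall, and its failure probabilities sum to at most $0.05$. This proves Lemma 2.3 and completes the proof of Theorem 1. ∎

## 3 A Lower Bound for Hypergraph Minimum Cut

We now prove Theorem 2. A pointer will select a partition of a set of vertices. For each possible pointer, the input offers a group of hyperedges. The groups for wrong pointers meet every part and so cross every relevant cut. The group for the right pointer forces the next partition.

The reduction is from the following problem.

**Definition 3.1.** *An instance of $\mathrm{Chase}_{t,M,k}$ has $t$ copies. Copy $i$ consists of a pointer $u_{i,1}\in[M]$, functions $\pi_{i,2},\dots,\pi_{i,k}:[M]\to[M]$, and vectors $x_i,y_i\in\{0,1\}^M$. Put $u_{i,j}:=\pi_{i,j}(u_{i,j-1})$. The goal is to decide whether some $i$ has $x_i(u_{i,k})=y_i(u_{i,k})=1$.*

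*Player $X$ holds all $x_i$, and player $Y$ holds all $y_i$. Player $1$ holds the starting pointers, and player $j\ge2$ holds all $\pi_{i,j}$. In each round, they write on a blackboard in the order $X,Y,k,k-1,\dots,1$. The answer must be determined by the blackboard and the public coins.*

**Proposition 3.2.** *Any $p$-round randomized protocol for $\mathrm{Chase}_{t,M,p+1}$ with error at most $1/3$ communicates $\Omega(tM/p^2)$ bits.*

Guruswami and Onak [16] also use a disjunction of pointer-chasing instances to obtain $n^{1+\Omega(1/p)}$ bounds. Geometric weights are used to encode pointers in $s$-$t$ cuts in [1]. The new ingredient here is the following encoding in a global cut.

**Lemma 3.3.** *Suppose $M\ge3$ and $k(10\ln M)^{2^k}<M$. One copy of $\mathrm{Chase}$ can be encoded by a hypergraph on $g\le(10\ln M)^{2^k}$ vertices with total weight at most $(g-1)M^{2k}$. Each hyperedge depends on one player's input. The minimum cut value is $\lambda_0-x(u_k)-y(u_k)$, where $\lambda_0<M^{2k}$ is independent of the input.*

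*Proof.* The vertices form layers $V_1,\dots,V_{k+1}$, with $V_{k+1}=\{v^+,v^-\}$. For $j=k,\dots,1$, put $m:=|V_{>j}|$ and give $V_j$ exactly $\lceil4m^2\ln M\rceil$ vertices. Then $|V_{\ge j}|\le5m^2\ln M$, which gives the bound on $g$ by induction.

Fix colorings $\chi_j^u:V_j\to V_{>j}$, one for each $u\in[M]$, with the following property:

> For $u\ne u'$, every color class of $\chi_j^u$ meets every color class of $\chi_j^{u'}$.

Random colorings have this property with positive probability. Each of the fewer than $M^4$ requirements fails with probability $(1-m^{-2})^{|V_j|}\le M^{-4}$.

For $c\in V_{>j}$, let $C_j^u(c):=\{c\}\cup(\chi_j^u)^{-1}(c)$. The hyperedges form $k+1$ levels, and those of level $j$ have weight $M^{2(k+1-j)}$.

- **Level $1$:** Add $C_1^{u_1}(c)$ for every $c\in V_{>1}$.
- **Level $j$, for $2\le j\le k$:** Add $(\chi_{j-1}^u)^{-1}\big(C_j^{\pi_j(u)}(c)\big)$ for every $u\in[M]$ and $c\in V_{>j}$.
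- **Level $k+1$:** For every $u\in[M]$, add $(\chi_k^u)^{-1}(v^+)$ if $x(u)=1$, and add $V_k$ otherwise. Do the same for $y$.

Each level has at most $Mg$ hyperedges, and $kg<M$. One hyperedge therefore outweighs all later levels together. This also gives the bound on the total weight.

Call a cut *$j$-consistent* if, for all $i\le j$, it puts each $v\in V_i$ on the same side as $\chi_i^{u_i}(v)$. Such a cut must split $V_{>j}$. In particular, there is exactly one $k$-consistent cut $S^*$.

**Claim 3.4.** *The cut $S^*$ is the minimum cut.*

*Proof.* A cut crosses no hyperedge of level $1$ exactly when it is $1$-consistent. Now take a $(j-1)$-consistent cut, where $2\le j\le k$.

A level-$j$ hyperedge with $u\ne u_{j-1}$ contains a full color class of $\chi_{j-1}^u$. It thus contains every color of $\chi_{j-1}^{u_{j-1}}$, and crosses the cut. A hyperedge with $u=u_{j-1}$ crosses exactly when the corresponding set $C_j^{u_j}(c)$ is split. None of these crosses exactly when the cut is $j$-consistent.

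Any cut other than $S^*$ has a first level at which it is inconsistent. It pays the same as $S^*$ on earlier levels and at least one extra hyperedge on that level. The later levels cannot compensate. ∎

On levels up to $k$, the value of $S^*$ is independent of the input. On level $k+1$, a hyperedge avoids crossing $S^*$ exactly when $u=u_k$ and its bit is $1$. Finally, $S^*$ crosses nothing on level $1$, so $\lambda_0<M^{2k}$. This proves Lemma 3.3. ∎

*Proof of Theorem 2.* Set $k:=p+1$ and $M:=\lfloor(W/n)^{1/(2k)}\rfloor$. Then $\log M=\Omega(\log n/\log\log n)$, whereas
$$2^k\log(10\ln M)=O(\sqrt{\log n}\,\log\log n).$$
So Lemma 3.3 applies for large $n$, with $g=M^{o(1)}$.

Encode $t:=\lfloor(n-1)/(g-1)\rfloor$ copies and identify their vertices $v^+$. Join any unused vertices to $v^+$ by one hyperedge of weight $M^{2k}$. The total weight is at most $nM^{2k}\le W$. Since the pieces share just one vertex, the minimum cut value is the minimum over the pieces. It equals $\lambda_0-2$ exactly on yes-instances.

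Stream the hyperedges in the players' speaking order. An algorithm with $p$ passes and $s$ bits gives a $p$-round protocol with $O(p^2s)$ bits, in which players post memory states. Proposition 3.2 yields $s=\Omega(tM/p^4)=nM^{1-o(1)}$. ∎

It remains to prove the proposition. We combine a round-by-round argument in the style of Nisan and Wigderson [22] with the direct-sum and cut-and-paste method of Bar-Yossef et al. [3]. Write $\Delta$ for total variation distance.

We use one standard consequence of the chain rule and Pinsker's inequality. If a variable carries at most $B$ bits of information about $m$ independent uniform coordinates, then a random coordinate, conditioned on that variable, has expected distance at most $\sqrt{B/m}$ from uniform.

Consider a protocol with transcript $\Pi$ of $B$ bits. Put $k=p+1$ and $\eta:=\sqrt{B/(tM)}$. Let the inputs $F_1,\dots,F_k$ of the numbered players be independent and uniform.

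**Claim 3.5.** *Fix all $x_i,y_i$ and the public coins. Averaged over $i$ and $\Pi$, the distribution of $u_{i,k}$ given $\Pi$ is within distance $p\eta$ of uniform.*

*Proof.* Let $Z_r$ consist of the first $r$ rounds and $F_1,\dots,F_r$. Let $\Delta_r$ be the average distance from uniform of $u_{i,r+1}$ given $Z_r$. Clearly $\Delta_0=0$.

For $r<p$, extend $Z_r$ to $Z$ by adding the messages of round $r+1$ through that of player $r+2$. Conditioning on a transcript preserves independence of the players' inputs. The added messages therefore leave the distribution of $F_{r+1}$ unchanged. Also, $F_{r+1}$ and $F_{r+2}$ are independent given $Z$.

The variable $Z$ carries at most $B$ bits of information about $F_{r+2}$. For uniform $(i,u)$, the value $\pi_{i,r+2}(u)$ given $Z$ thus has average distance at most $\eta$ from uniform. Replacing $u$ by $u_{i,r+1}$ increases this average by at most $\Delta_r$.

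It follows that $u_{i,r+2}$ given $(Z,F_{r+1})$ has average distance at most $\Delta_r+\eta$ from uniform. Since $(Z,F_{r+1})$ determines $Z_{r+1}$, we obtain $\Delta_{r+1}\le\Delta_r+\eta$. Finally, $Z_p$ determines $\Pi$. ∎

*Proof of Proposition 3.2.* Independently for each $(i,u)$, choose a uniform selector $G_{iu}\in\{X,Y\}$. Make the selected player's bit at $(i,u)$ uniform, and set the other player's bit to zero.

For fixed $(i,u)$, define the *view* to consist of $\Pi$, the public coins, and all selectors except $G_{iu}$. Let $\mathcal P_{ab}$ be its distribution when $(x_i(u),y_i(u))$ is set to $(a,b)$. Let $\mathcal Q_{ab}$ be the same distribution conditioned on $u_{i,k}=u$. Expectations below are over uniform $(i,u)$.

Given the selectors and coins, the $tM$ pairs of bits are independent. Hence $\Pi$ carries at most $\eta^2$ bits of conditional information about an average pair. By Pinsker's inequality, the information about a pair is at least
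$$\tfrac14\big(\Delta(\mathcal P_{00},\mathcal P_{01})^2+\Delta(\mathcal P_{00},\mathcal P_{10})^2\big).$$
The triangle inequality and Cauchy–Schwarz give $\mathbb E\,\Delta(\mathcal P_{01},\mathcal P_{10})\le3\eta$.

The pointer $u_{i,k}$ is uniform and independent of the bits, selectors, and coins. Claim 3.5 thus says that, with all of those fixed, conditioning on $u_{i,k}=u$ changes the distribution of $\Pi$ by at most $p\eta$ on average. The patterns $01$ and $10$ each have probability $1/4$, so
$$\mathbb E\big[\Delta(\mathcal P_{01},\mathcal Q_{01})+\Delta(\mathcal P_{10},\mathcal Q_{10})\big]\le4p\eta.$$
Together these bounds give
$$\mathbb E\,\Delta(\mathcal Q_{01},\mathcal Q_{10})\le7p\eta.\tag{5}$$

Now condition on $u_{i,k}=u$, the coins, and the other selectors. The rest of player $Y$'s input is independent of all other players' inputs taken together. The probability of a view $v$ therefore factors as $\mathcal Q_{ab}(v)=\alpha_a(v)\alpha'_b(v)$. Consequently,
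$$\kappa:=\sum_v\sqrt{\mathcal Q_{00}(v)\mathcal Q_{11}(v)}=\sum_v\sqrt{\mathcal Q_{01}(v)\mathcal Q_{10}(v)}\ge1-\Delta(\mathcal Q_{01},\mathcal Q_{10}).$$
The answer is always no under $\mathcal Q_{00}$ and always yes under $\mathcal Q_{11}$. Correctness implies
$$1/3\le\Delta(\mathcal Q_{00},\mathcal Q_{11})\le\sqrt{1-\kappa^2}.$$
Thus $\Delta(\mathcal Q_{01},\mathcal Q_{10})\ge1/20$ for every $(i,u)$. By (5), $\eta\ge1/(140p)$, which gives $B=\Omega(tM/p^2)$. ∎

**Remark 3.6.** Weights and repeated hyperedges are not essential. Replace every vertex by a cloud of $h:=\lceil\log W\rceil+2$ vertices, and add all subsets of each cloud of size at least two as hyperedges. Splitting a cloud costs at least $2^{h-1}-1>W$.

Number the units of weight in stream order. Replace each unit of $e$ by a hyperedge consisting of the full clouds of all but the first vertex of $e$, and a nonempty subset of the first cloud that encodes the unit's number. The result is simple and unweighted, and has the same minimum cut value.

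For $W=n^3$, it has $O(n\log n)$ vertices and $O(n^4)$ hyperedges. It still requires $n^{1+(1-o(1))/(p+1)}$ bits for $p\le\frac12\log\log n$. Hence the $\Omega(\log\log n)$ pass lower bound for semi-streaming algorithms holds for simple unweighted hypergraphs.
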